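# Loop Synthesis with Fewer Additions than Finite Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of finite differences maintains the value of a polynomial of degree $d$ in a loop with $d$ additions per iteration. We ask whether a linear loop with auxiliary variables can do with fewer, counting arithmetic operations but not copies between variables. For loops that only add and subtract and have at most $s$ variables, we show that the optimal number of operations per iteration is $d^2/s$ up to polylogarithmic factors, whenever $d<s\le d^{4/3-\varepsilon}$ for a fixed $\varepsilon>0$. In particular, $d^{2/3+o(1)}$ additions suffice. If multiplications by algebraic constants are allowed, then $O(\sqrt d\log d)$ operations suffice, and we extend this construction to all C-finite sequences. In contrast, loops with a triangular update matrix need $d$ operations.

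## 1 Introduction

Loop synthesis asks for a loop that satisfies a given invariant. Humenberger and Kovács [15] solve this task for polynomial invariants and linear loops with a fixed number of variables, by describing all solutions with polynomial constraints. They suggest using a cost function to choose among the solutions, for instance to obtain loops whose updates consist of additions.

This raises the question of how cheap the best solution is. The basic case is the invariant $x=p(n)$, where $n$ counts the iterations and $p$ is a polynomial of degree $d$. The running example of [15] has $p(n)=n^3$, and the addition-only loop found there is the table of finite differences. This is the method of Babbage's difference engine: store $p(n),\Delta p(n),\dots,\Delta^dp(n)$ and update them with $d$ additions. Since these values are linearly independent as functions of $n$, one might expect $d$ additions to be necessary. We show that they are not.

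**Motivating Example.** Figure 1 shows two loops that, for suitable initial values, tabulate any polynomial of degree 8. Here $v[j]$ is an auxiliary variable holding the value that $v$ received $j$ iterations earlier, and $c$ is a variable that never changes.

```
while true do                 while true do
  x  ← x  + x1                  w  ← c  + y3[1]
  x1 ← x1 + x2                  v  ← w  − v[9]
  x2 ← x2 + x3                  u  ← v  + u[39]
  x3 ← x3 + x4                  x  ← u  + x[2]
  x4 ← x4 + x5                  y1 ← x  − x[3]
  x5 ← x5 + x6                  y2 ← y1 − y1[26]
  x6 ← x6 + x7                  y3 ← y2 + y2[19]
  x7 ← x7 + x8                end
end
(a) Eight operations          (b) Seven operations
```
*Figure 1. Two loops for polynomials of degree 8.*

Write $z$ for the operator that delays a sequence by one step. Eliminating the other variables from Figure 1b leaves the equation $P(z)x=c$, where

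$$P=(1-z^2)(1-z^{39})(1+z^9)-z(1-z^3)(1-z^{26})(1+z^{19}).$$

The coefficient of $z^{25+j}$ in $P$ is $1$ for $j=\pm2,\pm16,\pm21,\pm25$, is $-1$ for $j=\pm5,\pm14,\pm23,\pm24$, and is $0$ otherwise. These two sets have equal power sums up to degree 7; they form a classical solution of the Prouhet–Tarry–Escott problem [6, Ch. 11]. Hence $(1-z)^8$ divides $P$, and $P(z)x$ is constant for every polynomial $x$ of degree 8.

**Cost-Optimal Loop Synthesis.** Figure 1b saves one operation by remembering more values. We study how far this exchange can be taken.

> **Problem (Cheapest Loop).** Given $d$ and $s$, determine the least number $\operatorname{add}(d,s)$ of additions and subtractions per iteration in a loop such that
>
> (i) the loop has at most $s$ variables, no branching and no other arithmetic, and
>
> (ii) one of its variables has the value $n^d$ after $n$ iterations, for all $n$.

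Copying a value is not counted. In the loops we construct, all copies can be replaced by circular buffers at a constant overhead per operation (Remark 3).

Our construction has three steps. First, we choose a recurrence with coefficients in $\{-1,0,1\}$ that is satisfied by all polynomials of some moderate degree. Second, we show that one recurrence can be applied to many sequences at once, at a polylogarithmic cost per sequence. Third, we chain these sequences so that their degrees add up.

**Beyond Additions and Polynomials.** A variant of the construction uses multiplications by constants and applies to every C-finite sequence. Its cost depends on the number of distinct characteristic roots and, up to logarithmic factors, only on the square root of the order.

**Contributions.**

- We prove that for every $\varepsilon>0$ there is a constant $C$ such that
$$\frac{d^2}{3s}-1\;\le\;\operatorname{add}(d,s)\;\le\;C\,\frac{d^2}{s}\log^C\frac{2s}{d}\qquad\text{for } d<s\le d^{4/3-\varepsilon}.\tag{1}$$
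The lower bound holds for all $s$ (Theorem 13). The upper bound is attained by loops with an invertible update matrix, as required in [15], and one loop body serves all polynomials of degree at most $d$ (Theorem 7).
- With constants from an algebraically closed field of characteristic zero, we generate every C-finite sequence of order $q\ge2$ with $t$ distinct characteristic roots using $O((t+\sqrt{q\log q})\log q)$ operations per iteration. For polynomials the bound is $O(\sqrt d\log d)$ (Theorem 11).
- We show that finite differences are exactly optimal among triangular loops, and among addition-and-subtraction loops without the eigenvalue $-1$ (Theorem 14).

## 2 Preliminaries

Throughout, $\mathbb K$ is an algebraically closed field of characteristic zero, and $\log$ is the binary logarithm.

### 2.1 Sequences and Delays

Sequences are indexed by $\mathbb Z$, and Laurent polynomials in $z$ act on them by $(zx)(n)=x(n-1)$. A *C-finite sequence* has a closed form

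$$y(n)=\sum_{i=1}^t p_i(n)\,\omega_i^n,\qquad \deg p_i<m_i,\tag{2}$$

with distinct nonzero *characteristic roots* $\omega_i\in\mathbb K$. It is annihilated by $\prod_i(1-\omega_iz)^{m_i}$, which is a recurrence of *order* $q=m_1+\dots+m_t$. If $p$ is a polynomial of degree $d$, then $(1-z)^{d+1}p=0$, and the series $\sum_{n\ge0}p(n)z^n$ is a rational function with a pole of order exactly $d+1$ at $1$.

### 2.2 Polynomials with a Multiple Root at 1

Let $\|F\|_1$ be the sum of the absolute values of the coefficients of $F$. We need two facts of a classical kind [5, 7], and include their short proofs.

**Lemma 1.** *Let $D\ge16$ be an integer and $\mu=\lfloor\sqrt{D/(4\log D)}\rfloor$. There is a polynomial $P$ of degree less than $D$, with coefficients in $\{-1,0,1\}$ and $P(0)=1$, that is divisible by $(1-z)^\mu$.*

*Proof.* For $S\subseteq\{0,\dots,D-1\}$, consider the power sums $\sum_{j\in S}j^i$ with $0\le i<\mu$. They are integers in $[0,D^\mu]$, so there are at most $D^{2\mu^2}<2^D$ possible tuples. Two distinct sets $S,S'$ therefore have the same tuple. Then $\sum_{j\in S}z^j-\sum_{j\in S'}z^j$ vanishes to order at least $\mu$ at $1$. Divide it by its lowest term. ∎

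**Lemma 2.** *Let $F\in\mathbb C[z]$ have degree at most $s$ and satisfy $F(0)=1$. If $(1-z)^\mu$ divides $F$, with $\mu\ge1$, then $\ln\|F\|_1\ge 2\mu^2/(\pi e s)$.*

*Proof.* The function $\phi(\theta)=e^{-\mathrm is\theta/2}F(e^{\mathrm i\theta})$ vanishes to order at least $\mu$ at $0$. For real $\theta$ it satisfies $|\phi|\le\|F\|_1$ and $|\phi^{(\mu)}|\le(s/2)^\mu\|F\|_1$. Taylor's formula and $\mu!\ge(\mu/e)^\mu$ give

$$|\phi(\theta)|\le\|F\|_1\,(|\theta|/\theta_0)^\mu,\qquad\text{where }\theta_0=\frac{2\mu}{es}<\pi.$$

Use this bound on $[-\theta_0,\theta_0]$ and the bound $\|F\|_1$ elsewhere. As $F(0)=1$, Jensen's formula yields

$$0\le\int_{-\pi}^{\pi}\ln|F(e^{\mathrm i\theta})|\,d\theta\le2\pi\ln\|F\|_1-2\mu\theta_0.\qquad∎$$

## 3 Our Programming Model

A *linear loop* of *size* $s$ and *cost* $k$ has the form

$$\begin{array}{l}
(x_1,\dots,x_s)\gets(a_1,\dots,a_s)\\
\mathbf{while}\ true\ \mathbf{do}\\
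\quad g_1\gets\alpha_1v_1+\beta_1w_1;\ \ \dots;\ \ g_k\gets\alpha_kv_k+\beta_kw_k\\
\quad(x_1,\dots,x_s)\gets(y_1,\dots,y_s)\\
\mathbf{end}
\end{array}\tag{3}$$

with constants $a_j,\alpha_i,\beta_i\in\mathbb K$. The temporaries $g_i$ are called *gates*. The operands $v_i,w_i$ are variables or earlier gates, and each $y_j$ is a variable or a gate. The loop is *additive* if all $\alpha_i,\beta_i$ lie in $\{-1,0,1\}$.

The vector $X_n$ of values after $n$ iterations satisfies $X_{n+1}=BX_n$ for an *update matrix* $B$. We call the loop body *invertible* if $B$ is. A body *generates* a sequence $y$ if, for suitable initial values, some variable equals $y(n)$ after $n$ iterations for all $n\ge0$. Thus $\operatorname{add}(d,s)$ is the least cost of an additive body of size at most $s$ that generates $n^d$. An explicit counter $n$, which makes $x=p(n)$ a loop invariant, takes one more gate and two more variables.

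**Remark 3.** Subtractions can be removed from an additive loop by storing the negative of every value alongside it. This gives $2k$ additions and $2s+1$ variables, one of which holds zero. Also, the variables of the loops constructed below form $O(k)$ shift registers. When these are stored as circular buffers, an iteration takes $O(k)$ memory accesses and index updates.

**Delay circuits and loops.** We build our loops from circuits that act on sequences. A *delay circuit* has inputs $x_1,\dots,x_r$ and a list of gates

$$g=\alpha z^iv+\beta z^jw,\qquad i,j\ge0,$$

where $v,w$ are inputs or earlier gates. Inputs and gates are called *wires*. The circuit is *additive* if all $\alpha,\beta$ lie in $\{-1,0,1\}$. Some gates $o_1,\dots,o_r$ are designated as outputs, and the circuit *computes* the matrix $T\in\mathbb K[z]^{r\times r}$ with $o=Tx$.

The *delay* of a path is the sum of the exponents along it. The circuit has *delays in* an interval if the delay of every input-output path lies in that interval. We discard gates that do not lead to an output, and write $\tau(v)$ for the largest delay of a path from an input to $v$. For an input, $\tau(v)=0$.

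**Lemma 4.** *Suppose a delay circuit with $k$ gates and delays in $[1,L-1]$ computes $T\in\mathbb K[z]^{r\times r}$. Then there is an invertible loop body of cost at most $4k+r$ and size at most $(k+r)L$ that generates every component of every solution $x$ of*

$$(1+z^L)\,x=Tx.\tag{4}$$

*If the circuit is additive, then so is the body, and integer solutions need only integer initial values.*

*Proof.* Put $L_v=L-\tau(v)\ge1$. For every wire $v$, the loop stores the last $L_v$ values $v(n),\dots,v(n-L_v+1)$. Let $E_g=\alpha z^iv+\beta z^jw$ be the expression defining the gate $g$. The body computes the values at time $n+1$ from the equations

$$x_i=o_i-z^Lx_i,\qquad g=E_g+z^{L_g}(g-E_g),\tag{5}$$

and then shifts the stored values. This takes one loop gate per input and four per circuit gate.

Every delayed value in (5) is available, because $\tau(g)\ge\tau(v)+i$ gives $L_g+i\le L_v$, and likewise for $w$. The undelayed dependencies are acyclic, since a cycle would contain an input-output path of delay $0$. So (5) can be evaluated in a suitable order. A solution of (4), together with the sequences it induces on the gates, satisfies (5). Initializing the variables from these sequences therefore generates it.

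For invertibility, suppose that a state is mapped to zero. Then all newly computed values vanish, and so do all stored values except possibly the oldest one of each wire. The first equation in (5) shows that the oldest value of each input vanishes. The second shows the same for each gate, by induction along the list of gates. ∎

## 4 Synthesizing Loops of Sublinear Cost

Section 4.1 explains the idea, Section 4.2 carries it out for additive loops, and Section 4.3 treats arbitrary constants.

### 4.1 Setting and Overview

Take $P$ from Lemma 1. Applying $P(z)$ lowers the degree of a polynomial by roughly $\sqrt D$, so a chain of roughly $d/\sqrt D$ applications annihilates it. A direct application of $P$ may cost $D$ additions, which is far too much. However, all links of the chain apply the same operator, and they can share the work.

The sharing rests on a simple identity. Regard the sequences as the coefficients of a polynomial $f(\boldsymbol u)$, and let $\mathcal Q(\boldsymbol u)$ be a polynomial with constant coefficients. For a tuple $\boldsymbol z$ of delay operators, we translate, multiply, and translate back:

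$$f(\boldsymbol u)\ \longmapsto\ f(\boldsymbol u-\boldsymbol z)\ \longmapsto\ \mathcal Q(\boldsymbol u)f(\boldsymbol u-\boldsymbol z)\ \longmapsto\ \mathcal Q(\boldsymbol u+\boldsymbol z)f(\boldsymbol u).\tag{6}$$

If $f$ is homogeneous, then the part of the result of the same degree is $\mathcal Q(\boldsymbol z)f(\boldsymbol u)$. Hence $\mathcal Q(\boldsymbol z)$ has been applied to every coefficient of $f$, although $\mathcal Q$ was used in only one polynomial multiplication.

### 4.2 Synthesizing Additive Loops

Fix an integer $a\ge1$. In this section, implied constants may depend on $a$. For an integer $\ell\ge2$, put

$$m=\ell^a,\qquad h=\ell m,\qquad D=m^\ell,\qquad R=h^\ell=D^{1+1/a}.$$

**Lemma 5.** *Let $Q\in\mathbb Z[z]$ have degree less than $D$ and coefficients of absolute value at most $2^b$, where $b\ge1$. Then the scalar matrix $Q\cdot I_R$ is computed by an additive delay circuit with at most $bR\,\ell^{O(1)}$ gates and delays in $[0,D\ell^{O(1)}]$.*

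*Proof.* Let $\boldsymbol u=(u_1,\dots,u_\ell)$ and $\boldsymbol z=(z,z^m,\dots,z^{m^{\ell-1}})$. Writing exponents in base $m$ gives a polynomial $\mathcal Q(\boldsymbol u)$ with $\mathcal Q(\boldsymbol z)=Q(z)$. It has the same coefficients as $Q$ and degree less than $m$ in each variable.

Index the inputs as $x_\nu$ with $\nu\in\{0,\dots,h-1\}^\ell$, and let

$$f_j=\sum_{\nu_1+\dots+\nu_\ell=j}x_\nu\boldsymbol u^\nu.$$

We apply (6) separately to each of these at most $\ell h$ polynomials. If $\nu_1+\dots+\nu_\ell=j$, then the coefficient of $\boldsymbol u^\nu$ in $\mathcal Q(\boldsymbol u+\boldsymbol z)f_j$ is the required output $Q(z)x_\nu$.

It remains to implement the steps of (6). Put $N=h+m$. All polynomials in (6) have degree less than $N$ in each variable, and

$$N=\ell^{O(1)},\qquad (N+1)^\ell\le R\,(1+2/\ell)^\ell\le e^2R.$$

*Translations.* We substitute $u_i\pm z^{m^{i-1}}$ for $u_i$, one variable at a time, by Horner's rule. This takes at most $N$ rounds per variable. A round multiplies the current polynomial by $u_i\pm z^{m^{i-1}}$ and adds a polynomial not involving $u_i$. Each new coefficient is therefore a single additive gate with exponents at most $D$. A full translation uses at most $\ell N\cdot N^\ell$ gates and adds at most $\ell ND$ to the delay of a path.

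*Multiplication by $\mathcal Q$.* This step uses no delays. We avoid divisions by combining two Fourier transforms of coprime orders, an idea of Cantor and Kaltofen [10]. Note that multiplication by a fixed $\lambda$-bit integer takes $O(\lambda)$ additive gates, by doubling and adding.

Let $M\in\{N,N+1\}$ and let $\zeta$ be a primitive $M$-th root of unity. We extend scalars to $\mathbb Z[\zeta]$, representing a value by its at most $M$ coordinates in the power basis. Multiplication by $\zeta$ is given by the companion matrix of the $M$-th cyclotomic polynomial, whose entries are at most $2^M$ in absolute value. Hence multiplication by a power of $\zeta$ is an integer matrix with entries of $O(M^2)$ bits, and takes $\ell^{O(1)}$ gates. Likewise, multiplication by a constant $\mathcal Q(\zeta^{j_1},\dots,\zeta^{j_\ell})$ is an integer matrix with entries of $O(M^2+b+\log D)$ bits, and takes $b\,\ell^{O(1)}$ gates.

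Let $f$ be the polynomial to be multiplied. We evaluate it at all $M^\ell$ points $(\zeta^{j_1},\dots,\zeta^{j_\ell})$, one variable at a time. This takes $O(\ell M^{\ell+1})$ additions and multiplications by powers of $\zeta$. We then multiply each value by the corresponding value of $\mathcal Q$, and apply the same transform with $\zeta^{-1}$ in place of $\zeta$. Since $\mathcal Qf$ has degree less than $M$ in each variable, the first coordinates of the results are the coefficients of $M^\ell\mathcal Qf$.

Finally, choose integers $\alpha,\beta$ of absolute value at most $(N+1)^\ell$ with $\alpha N^\ell+\beta(N+1)^\ell=1$. Combining the two results with these weights gives $\mathcal Qf$. The whole step takes $bR\,\ell^{O(1)}$ gates. ∎

We now chain the copies.

**Proposition 6.** *Let $P\in\mathbb Z[z]$ have degree at most $D$, constant term $1$, and coefficients of absolute value at most $2^b$, where $b\ge1$. Suppose $(1-z)^\mu$ divides $P$, with $\mu\ge1$. Then for every $d$ there is an invertible additive loop body that generates all polynomials of degree at most $d$ and has*

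$$\text{cost}\le b\,(d/\mu+R)\,\ell^{O(1)},\qquad\text{size}\le bD\,(d/\mu+R)\,\ell^{O(1)}.$$

*Integer-valued polynomials need only integer initial values.*

*Proof.* Write $P=1-zQ$. Let $r$ be the least multiple of $R$ with $r\mu>d$, so that $r\le d/\mu+R$. Taking $r/R$ copies of the circuit from Lemma 5, we compute $Q\cdot I_r$ with $br\,\ell^{O(1)}$ gates and delays in $[0,\Lambda]$, for an integer $\Lambda\le D\ell^{O(1)}$.

We also need the mirror image of this circuit. Whenever a gate $g$ reads a wire $v$ with exponent $i$, replace $i$ by $\tau(g)-\tau(v)-i\ge0$. Then delay each output $o$ by a further $\Lambda-\tau(o)$. An input-output path of delay $\delta$ becomes one of delay $\Lambda-\delta$, so the new circuit computes $z^\Lambda Q(1/z)\cdot I_r$.

Put $L=\Lambda+2$. From the two circuits and $O(r)$ further gates we obtain an additive circuit with delays in $[1,L-1]$ and outputs

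$$(Tx)_i=z\bigl(Q(z)+z^\Lambda Q(1/z)\bigr)x_i+zx_{i+1},\qquad1\le i\le r,$$

where $x_{r+1}=0$. For this $T$, equation (4) reads

$$P^*x_i=zx_{i+1},\qquad\text{where } P^*=P(z)+z^LP(1/z).$$

The polynomial $P^*$ is divisible by $(1-z)^\mu$. Given $p$ of degree at most $d$, set $x_i=(z^{-1}P^*)^{i-1}p$. Then $x_1=p$, and $x_{r+1}=0$ because $r\mu>d$. So $x$ solves (4), and it is integer-valued if $p$ is. Lemma 4 gives the loop body. ∎

Choosing the parameters yields the upper bound in (1).

**Theorem 7.** *For every $\varepsilon>0$ there is a constant $C$ with the following property. For all positive integers $d,s$ with $d<s\le d^{4/3-\varepsilon}$, there is an invertible additive loop body of size at most $s$ and cost at most*

$$C\,\frac{d^2}{s}\log^C\frac{2s}{d}$$

*that generates all polynomials of degree at most $d$. Integer-valued polynomials need only integer initial values.*

*Proof.* We may assume $\varepsilon<1/3$. Put $a=\lceil1/\varepsilon\rceil$ and $\sigma=s/d$, and write $D_\ell=\ell^{a\ell}$ for the value of $D$. If $\sqrt{D_\ell}\le\sigma$, then

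$$R\sqrt{D_\ell}=D_\ell^{3/2+1/a}\le\sigma^{3+2\varepsilon}\le d^{(1/3-\varepsilon)(3+2\varepsilon)}\le d,$$

and so $R\le d/\sqrt{D_\ell}$. Apply Proposition 6, with $b=1$, to the polynomial of Lemma 1. We obtain constants $c\ge1$ and $\ell_0\ge3$, depending only on $a$, such that every $\ell\ge\ell_0$ with $\sqrt{D_\ell}\le\sigma$ gives a body with

$$\text{cost}\le\ell^c\,d/\sqrt{D_\ell},\qquad\text{size}\le\ell^c\,d\sqrt{D_\ell}.$$

Take the largest $\ell\ge\ell_0$ with $\ell^c\sqrt{D_\ell}\le\sigma$. If there is none, then $\sigma$ is bounded in terms of $\varepsilon$. In that case the table of finite differences suffices: it is invertible, has size $d+1\le s$, and has cost $d=\sigma d^2/s$.

Otherwise the size is at most $\sigma d=s$. By maximality of $\ell$, and since $D_{\ell+1}/D_\ell\le(e(\ell+1))^a$,

$$\sigma<(\ell+1)^c\sqrt{D_{\ell+1}}\le\ell^{O(1)}\sqrt{D_\ell}.$$

The cost is therefore at most $\ell^{O(1)}d/\sigma=\ell^{O(1)}d^2/s$. Finally, $\ell\le\log D_\ell\le2\log\sigma$. ∎

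Taking $s=\lfloor d^{4/3-\varepsilon}\rfloor$ for arbitrarily small $\varepsilon$ shows that $d^{2/3+o(1)}$ additions per iteration suffice.

**Remark 8.** The saving does not come from packing several numbers into one. Every value in the loop constructed above has the form $(G(z)p)(n)$, where the exponents of the Laurent polynomial $G$ are $O(rL)=O(s)$ in absolute value. Moreover $\|G\|_1\le2^k(2D)^r=2^{O(d)}$, where $k$ is the cost. For $p(n)=n^d$, all values thus have $O(d\log(n+d))$ bits, as in the table of finite differences.

**Remark 9.** The only non-explicit step is the pigeonhole argument in Lemma 1. An explicit substitute is

$$P=\prod_{0\le i<j<\lambda}(1-z^{j-i}),\qquad\lambda=\lfloor D^{1/3}\rfloor.$$

Up to a sign and a power of $z$, this is the Vandermonde determinant $\det(z^{ij})_{0\le i,j<\lambda}$. Its coefficients are therefore at most $\lambda!$ in absolute value. Its degree is at most $D$, and $\mu=\binom\lambda2$. Proposition 6 gives cost $(dD^{-1/3}+D^{4/3+1/a})\ell^{O(1)}$. Choosing $\ell$ maximal with $D^{5/3+1/a}\le d$, for large $a$, yields explicit additive loops of cost $O(d^{4/5+\varepsilon})$ for any fixed $\varepsilon>0$.

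### 4.3 Synthesizing Loops with Arbitrary Constants

When multiplications by constants are available, one auxiliary indeterminate is enough. We use the following standard consequence of the fast Fourier transform [13, Ch. 8–9]. On polynomials over $\mathbb K$ of degree $O(N)$, multiplication by a fixed polynomial of degree $O(N)$ and reduction modulo such a polynomial can each be done with $O(N\log N)$ gates of the form $\alpha v+\beta w$.

**Lemma 10.** *Let $P\in\mathbb K[z]$ be nonconstant with $P(0)\ne0$, let $r\ge1$, and put $N=\deg P+r$. There is an invertible loop body of cost $O(N\log N)$ and size $O(N^2\log N)$ that generates every sequence $y$ with $P^ry=0$.*

*Proof.* Put $L=2N$. Since $P(0)\ne0$, there is a polynomial $Q=\sum_iQ_iz^i$ of degree less than $\deg P$ with $z^rQ\equiv1+z^L\pmod P$. Choose $\gamma\in\mathbb K$ such that $(z^rQ)'+\gamma$ has no common root with $P$.

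For inputs $x_0,\dots,x_{r-1}$, let $f=\sum_jx_jw^j$ with a new indeterminate $w$. We build a circuit whose outputs are the coefficients of

$$\bigl((zw)^rQ(zw)+\gamma z(w-1)\bigr)f\ \bmod\ (w-1)^r.$$

It is based on the identity

$$z^rQ(zw)f=\sum_iw^iz^i\sum_jQ_{i-j}\,(z^{r-j}x_j).$$

Accordingly, we delay $x_j$ by $r-j$, multiply by the fixed polynomial $Q(w)$, and delay the $i$-th coefficient by $i$. We then multiply by $w^r$, add $\gamma(w-1)zf$, and reduce. The circuit has $O(N\log N)$ gates and delays in $[1,L-1]$. By Lemma 4, it suffices to find a solution of (4) with $x_{r-1}=y$.

Put $u=w-1$. Equation (4) says that $\Phi f\equiv0\pmod{u^r}$, where

$$\Phi=1+z^L-(zw)^rQ(zw)-\gamma zu=\phi_0(z)+\phi_1(z)u+\cdots.$$

Here $\phi_0=1+z^L-z^rQ$ is divisible by $P$, while $\phi_1=-z((z^rQ)'+\gamma)$ is coprime to $P$. Let

$$\Psi=\sum_{j=0}^{r-1}\phi_0^{\,r-1-j}(\phi_0-\Phi)^j,\qquad\text{so that}\qquad\Phi\Psi=\phi_0^r-(\phi_0-\Phi)^r\equiv\phi_0^r\pmod{u^r}.$$

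The coefficient $G(z)$ of $u^{r-1}$ in $\Psi$ is congruent to $(-\phi_1)^{r-1}$ modulo $P$. Hence $GH\equiv1\pmod{P^r}$ for some $H\in\mathbb K[z]$.

Now take $f=\Psi Hy\bmod u^r$. Then $\Phi f\equiv\phi_0^rHy=0\pmod{u^r}$. As $f$ has degree less than $r$, its coefficients of $w^{r-1}$ and of $u^{r-1}$ agree. Thus $x_{r-1}=GHy=y$. ∎

**Theorem 11.** *Let $\omega_1,\dots,\omega_t\in\mathbb K$ be distinct and nonzero, with positive multiplicities $m_1,\dots,m_t$ of sum $q\ge2$. There is an invertible loop body of cost $O((t+\sqrt{q\log q})\log q)$ and size $O((t^2+q)\log q)$ that generates all sequences (2). If all $m_i$ are equal, the cost is $O((t+\sqrt q)\log q)$.*

*In particular, for $d\ge2$, all polynomials of degree at most $d$ are generated with cost $O(\sqrt d\log d)$ and size $O(d\log d)$.*

*Proof.* Suppose first that all multiplicities equal $m$, so $q=mt$. Put $\rho=\lceil\sqrt{m/t}\rceil$, and apply Lemma 10 with $P=\prod_i(1-\omega_iz)^\rho$ and $r=\lceil m/\rho\rceil$. Since $\deg P\le t+\sqrt q$ and $r\le\sqrt q+1$, both bounds follow.

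In general, round each $m_i$ up to a power of two and group equal multiplicities. This gives $O(\log q)$ groups, with $t_j$ roots and order $q_j$ in group $j$, where $\sum_jt_j=t$ and $\sum_jq_j\le2q$. Run the loops of all groups side by side. The bounds follow from $\sum_jt_j^2\le t^2$ and, by Cauchy–Schwarz, $\sum_j\sqrt{q_j}=O(\sqrt{q\log q})$.

One more variable holds the sum of the generated sequences. We update it by adding their new values and subtracting their old ones. This costs $O(\log q)$ and keeps the body invertible. ∎

The term $t$ cannot be dropped in general. If all $p_i$ in (2) are nonzero, then the $\omega_i$ are eigenvalues of $B$, and so are algebraic over the field generated by the $2k$ constants $\alpha_i,\beta_i$. For complex roots that are algebraically independent over $\mathbb Q$, this forces $k\ge t/2$.

## 5 Lower Bounds and the Search Space

In this section the update matrix need not be invertible. We first bound the characteristic polynomial in terms of the cost.

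**Lemma 12.** *Suppose a loop of size $s$ and cost $k$ generates a polynomial of degree $d$. Then $\det(I-zB)$ has a factor $F$ with $F(0)=1$ that is divisible by $(1-z)^{d+1}$ and has at most $2^{k+1}$ terms. If the loop is additive, then $F\in\mathbb Z[z]$ and $\|F\|_1\le2^{k+1}$.*

*Proof.* Form a directed multigraph on the variables and gates of (3). Each variable $x_j$ has one arc, of weight $z$, to $y_j$. Each gate $g_i$ has arcs of weights $\alpha_i$ and $\beta_i$ to $v_i$ and $w_i$.

Keep only the vertices reachable from the variable that holds the polynomial $p$. They form a loop of size $s'\le s$ and cost $k'\le k$. Its update matrix $B'$ is a diagonal block in a block triangular form of $B$, so $F=\det(I-zB')$ divides $\det(I-zB)$. By Cramer's rule, $F\cdot\sum_{n\ge0}p(n)z^n$ is a polynomial. Hence $(1-z)^{d+1}$ divides $F$.

Let $W$ be the weighted adjacency matrix of the remaining graph. Its block indexed by the gates is strictly triangular, and taking the Schur complement gives $\det(I-W)=F$. Expanding this determinant expresses $F$ as a sum over all families of vertex-disjoint directed cycles. Each family contributes, up to sign, the product of its weights. In the additive case this is $0$ or $\pm z^j$.

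A family is determined by its set of arcs, and every vertex has even degree in this set. The underlying undirected multigraph is connected and has $s'+k'$ vertices and $s'+2k'$ edges. Its cycle space over $\mathbb F_2$ therefore has dimension $k'+1$, so there are at most $2^{k+1}$ families. ∎

**Theorem 13.** *Every additive loop of size $s$ and cost $k$ that generates a polynomial of degree $d$ satisfies $(k+1)\,s\ge(d+1)^2/3$.*

*Proof.* Lemmas 2 and 12 give $(k+1)\ln2\ge2(d+1)^2/(\pi es)$, and $\pi e\ln2<6$. ∎

This completes the proof of (1). It also separates the two kinds of loops. With $O(d\log d)$ variables, additive loops need cost $\Omega(d/\log d)$, whereas Theorem 11 achieves $O(\sqrt d\log d)$.

**Restricting the Search Space.** A synthesis tool can shrink its search by using as few variables as possible, or by requiring $B$ to be triangular. The tool Absynth of [15] supports both. Under either restriction, no additive loop improves on finite differences.

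**Theorem 14.** *A loop that generates a polynomial of degree $d$ has cost at least $d$ in each of the following cases:*

*(i) $B$ is triangular for some ordering of the variables;*

*(ii) the loop is additive and $-1$ is not an eigenvalue of $B$;*

*(iii) the loop is additive and has the minimum possible size $d+1$.*

*Proof.* (i) Order the variables so that $B$ is lower triangular. Let $J$ be the set of indices $i$ such that $B_{ii}=1$ and row $i$ has another nonzero entry. These rows are pairwise distinct, and none of them is a copy of a variable. Each is thus computed by its own gate, so $|J|\le k$. The series $f_i=\sum_{n\ge0}x_i(n)z^n$ satisfy

$$(1-B_{ii}z)f_i=a_i+z\sum_{j<i}B_{ij}f_j.$$

By induction, the pole of $f_i$ at $1$ has order at most $1+|J\cap\{1,\dots,i\}|$. Hence $d+1\le1+k$.

(ii) Take $F$ from Lemma 12. Then $F=(1-z)^{d+1}G$ with $G\in\mathbb Z[z]$, and $F(-1)\ne0$. Therefore $2^{d+1}\le|F(-1)|\le2^{k+1}$.

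(iii) Lemma 12 shows that $s\ge d+1$, and that $s=d+1$ forces $\det(I-zB)=(1-z)^{d+1}$. So (ii) applies. ∎

## 6 Related Work

**Synthesis.** The loop model and the suggestion to optimize over it come from [15]. The extended version [16] names strength reduction as an application. Later work treats binomial invariants [17], quadratic invariants [14], and the complexity of invariant and synthesis problems [2]. These papers concern the existence and construction of loops. In program optimization, polynomials are reduced to $d$ additions per iteration by finite differences [19, §4.6.4], as in finite differencing [22] and chains of recurrences [3]. We know of no earlier loop of the form (3) that generates a polynomial of degree $d$ at cost less than $d$.

**Algebraic Algorithms.** Fast convolution produces the values of a polynomial in blocks at polylogarithmic amortized cost [8]; see also [1] for evaluation on special point sets. Addition chains for lists of values, such as the squares, are studied in [12]. These methods do different work at different values of $n$. They are not loops of the form (3) with one value per iteration, and our lower bounds do not apply to them. Repeated characteristic roots are exploited in [18] to compute one distant term of a C-finite sequence faster. Theorem 11 exploits them for a single step of a loop.

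**Techniques.** The sequence of steps in (6) is an analogue, for delay operators, of the register programs of Ben-Or and Cleve [4] and of catalytic computation [9, 11]. There, an input is added to a register, used, and subtracted again. Lemma 5 is similar in spirit to Potechin's amortized branching programs [23]. Lemma 1 goes back to Bloch and Pólya [5], and Lemma 2 is a form of an inequality of Schur; see [7] for the history and for related sharp results. Lemma 12 uses the cycle expansion for signal flow graphs [20], and parallels Morgenstern's determinant bound for linear circuits [21].

## 7 Conclusions

Auxiliary variables reduce the arithmetic that a linear loop needs to maintain a polynomial. For additive loops with $d<s\le d^{4/3-\varepsilon}$ variables, the optimal cost is $d^2/s$ up to a polylogarithmic factor whose exponent depends on $\varepsilon$. With arbitrary constants, cost $O(\sqrt d\log d)$ is attainable. Apart from Figure 1b, the savings are asymptotic and involve large constants, and we have not implemented the constructions.

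The optimum without a bound on the size remains open. A nonzero polynomial divisible by $(1-z)^{d+1}$ has at least $d+2$ terms, so Lemma 12 gives $k\ge\log(d+2)-1$ for every linear loop. We do not know whether the exponents $2/3$ and $1/2$ can be lowered by using more variables.
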